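# A Sharp Threshold for Sure Screening in Split-and-Merge Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The sure screening theorem for split-and-merge (SaM) variable selection treats subsets of fixed size, whereas its complexity analysis uses growing subsets. This paper determines how far the theorem extends. We assume that the true predictors are bounded, that the signal omitted from a subset is independent of that subset, and that the unit-information $g$-prior is used with model sizes $o(n)$. The subset size satisfies $s\ge n^{1+c}$ and $\log s=o(n)$.

We identify a critical value of the prior penalty, given by the distortion-rate function of the omitted signal plus noise. Above it, sure screening holds for every identifiable design. Below it, if some signal is omitted and models with order $n/\log s$ predictors are allowed, there is an identifiable design in which the subset loses its only true predictor.

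For $\log s=n^\theta$ with $2/3<\theta<1$, we also construct a model with two independent true predictors in which pure noise makes SaM discard one of them. Marginal screening and the unsplit posterior keep both. For this model, at small noise levels, the critical penalty over pure noise designs is found up to an additive constant.

## The problem

Let
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma_*^2I_n),\tag{1}$$
where $X$ has $n$ i.i.d. rows and $P_n\gg n$ columns, and $\sigma_*>0$. SaM (Liang, 2014; Song and Liang, 2015) divides the columns into $K_n$ subsets, screens each by marginal inclusion probabilities, and selects again among the survivors. A predictor lost in the first stage cannot be recovered.

A subset usually omits true predictors, so its model is misspecified. Theorem 5 of Liang (2014) proves sure screening for a *fixed* subset. The recommended choice $K_n\asymp\sqrt{P_n}$, however, can give subsets with far more than $n$ predictors. We ask when sure screening survives.

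Throughout, $a_n\prec b_n$ means $a_n/b_n\to0$, and "whp" means with probability tending to one.

## Earlier Work

Sufficient conditions for consistency are known for:

- correctly specified posteriors (Jiang, 2007; Castillo et al., 2015);
- extended BIC and related criteria, with Gaussian errors (Chen and Chen, 2008) or sub-Gaussian errors (Kim et al., 2012; Szulc, 2014);
- misspecified posteriors (Kleijn and van der Vaart, 2006).

The closest negative results concern overfitting:

- Grünwald and Langford (2007) proved inconsistency in misspecified classification. Zhu and Srebro (2025) found the worst-case error of two-part codes in that setting.
- Grünwald and van Ommen (2017) exhibited inconsistency of Bayesian linear regression by simulation.

Overfitting alone does not defeat a screening step, which may pass false predictors forward. Our subject is the loss of a true predictor. We use the view of a sparse regression as a lossy code, as in Venkataramanan et al. (2014).

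## Assumptions on a Subset

Consider a subset of $s$ predictors. Let $z\in\mathbb R^d$ collect its true predictors, with index set $\xi_0$. A generic observation satisfies
$$y=z^T\beta_0+\tilde\varepsilon,\qquad \tilde\varepsilon=g+\varepsilon,\qquad \sigma_0^2=E\tilde\varepsilon^2,$$
where $g$ is the contribution of true predictors outside the subset.

$(C_1)$ The dimension $d$, the vector $\beta_0$, and the laws of $z$ and $g$ are fixed. The entries of $\beta_0$ are nonzero. Both $z$ and $g$ are bounded and centered, and $Ezz^T$ is nonsingular. The subset's predictor vector, $g$ and $\varepsilon$ are mutually independent.

The other $s-d$ predictors may depend on $z$, and their law may change with $n$. No moment condition is imposed on them.

## Prior Specification and the Posterior

Predictors enter independently with probability $\lambda\le1/2$, subject to $|\xi|\le\bar s$. Take $\sigma^2\sim IG(a_0,b_0)$ and $\beta_\xi\mid\sigma^2\sim N(0,n\sigma^2(X_\xi^TX_\xi)^{-1})$. This is the prior that Liang (2014) relates to extended BIC. It is undefined for rank-deficient models, which receive weight zero.

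Let $\Pi_\xi$ project onto the span of $X_\xi$, and put $\nu=n/2+a_0$. Given the subset data $D_n^s$,
$$\pi(\xi\mid D_n^s)\propto w(\xi)=q^{|\xi|}\Big(\frac{S_\xi}{n\sigma_0^2}\Big)^{-\nu},\tag{2}$$
$$q=\frac{\lambda}{(1-\lambda)\sqrt{n+1}},\qquad S_\xi=2b_0+\|y\|^2-\frac n{n+1}\|\Pi_\xi y\|^2.$$

Put $L=\log(s/n)$.

$(C_2)$ We have $s\ge n^{1+c}$ for some $c>0$, $\log s\prec n$, and $d\le\bar s\prec n$. The following limits exist:
$$\kappa=\lim\frac{\log(1/q)}{L}\in[0,\infty),\qquad \rho=\lim\frac{\bar sL}{n}\in[0,\infty].$$

Thus $\kappa$ measures the penalty per predictor, and $\rho$ measures the largest permitted model.

## Identifiability Condition

$(C_3)$ There are constants $\delta,\rho_1>0$ such that, for large $n$,
$$E\exp\Big\{-\Big(x_j+\sum_{i\in J}b_ix_i\Big)^2\Big\}\le1-\delta$$
for every $j\in\xi_0$, every set $J$ of at most $\rho_1n/L$ other predictors of the subset, and all real $b_i$.

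Within the subset, this strengthens condition $(B_1)$ of Liang (2014), which allows $\delta\to0$ and involves only $o(n/\log P_n)$ predictors.

## Multiplicity Control

For a random variable $W$, define
$$D_W(R)=\inf\{E(W-U)^2: I(W;U)\le R\},\qquad G_W(R)=\frac12\log\frac{\sigma_0^2}{D_W(R)},$$
where $I$ is mutual information. For $\rho>0$, the critical penalty is
$$\kappa^*=\sup_{0<R<\rho}\frac{G_{\tilde\varepsilon}(R)}R.\tag{3}$$

There are about $e^{nR}$ models of size $Rn/L$. Each pays a penalty of about $n\kappa R$, while the best can gain up to $nG_{\tilde\varepsilon}(R)$ in log-likelihood by fitting the errors.

**Proposition 1** [Cost of Splitting] *Assume $(C_1)$, $|g|\le M$ and $\rho>0$. Then $1\le\kappa^*\le2+M^2/\sigma_*^2$, and $\kappa^*=1$ if and only if $g=0$ almost surely. If $g$ is discrete with entropy $H\in(0,\rho)$, then $\kappa^*\ge H^{-1}\log(\sigma_0/\sigma_*)$.*

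## Variable Screening for Misspecified Models

**Theorem 1** [Sure Screening] *Assume $(C_1)$–$(C_3)$. If $\rho=0$, or if $\rho>0$ and $\kappa>\kappa^*$, then*
$$\pi(\xi_0\subset\xi\mid D_n^s)\xrightarrow{p}1.$$

The converse treats $d=1$. This is the typical case when finitely many true predictors are divided at random among many subsets.

**Theorem 2** [Sharpness] *Fix any $\beta_0$ and laws of $z$ and $g$ as in $(C_1)$, with $d=1$ and $g\not\equiv0$. Assume $(C_2)$, $\rho>0$ and $\kappa<\kappa^*$. The other $s-1$ predictors can be chosen, bounded by 1 and without exact multicollinearity in the population, so that $(C_1)$ and $(C_3)$ hold and*
$$\pi(\xi_0\subset\xi\mid D_n^s)\xrightarrow{p}0.$$

The coefficient $\beta_0$ may be arbitrarily large.

## Hyperparameter Setting

Let $d=1$ and $g\not\equiv0$. Say that screening is *guaranteed* if it holds for every design satisfying $(C_1)$ and $(C_3)$. Under $(C_2)$, the two theorems give the following rules.

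- **Subset size.** Let $\lambda=s^{-\gamma}$, $s=n^a$, $\rho>0$ and $0<\gamma<\kappa^*$. Then $\kappa=(\gamma a+1/2)/(a-1)$. Screening is guaranteed for $1<a<a^*$, and not for $a>a^*$, where
$$a^*=\frac{\kappa^*+1/2}{\kappa^*-\gamma}.$$
- **Model size.** Let $\lambda=s^{-\gamma}$ with $0<\gamma\le1$, and let $\log n\prec\log s$. Screening is guaranteed if and only if $\bar s\log s\prec n$.
- **Number of subsets.** Let $\lambda=P_n^{-\gamma}$, $\log n\prec\log P_n$ and $\rho>0$. Use $K_n=P_n^b$ equal subsets, with $0<b<1$. Screening is guaranteed for $b>1-\gamma/\kappa^*$, and not for $b<1-\gamma/\kappa^*$. In particular, $\sqrt{P_n}$ subsets are too few when $\kappa^*>2\gamma$.

## Variable Screening with Pure Noise

Call the false predictors *pure noise* if they are jointly independent of $(z,g,\varepsilon)$. For such designs, the distortion-rate function of the response gives a second sufficient condition.

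**Theorem 3** [Pure Noise] *Assume $(C_1)$, $(C_2)$, $d=1$ and $\rho>0$, and let the false predictors be pure noise. Then $\pi(\xi_0\subset\xi\mid D_n^s)\xrightarrow{p}1$ whenever*
$$\kappa>\kappa^\circ=\max\Big\{1,\ \sup_{0<R<\rho}\frac{G_y(R)}R\Big\}.$$

## Example: SaM versus SIS

Let $x_1$ and $x_2$ be independent and uniform on $\{-1,1\}$ and $\{-1,0,1\}$, respectively. Consider
$$y=\beta_1x_1+3x_2+\varepsilon,\qquad \Lambda=\log(1/\sigma_*).$$
Take $s=\lceil\exp(n^\theta)\rceil$ with $2/3<\theta<1$, $\lambda=s^{-\gamma}$ with $\gamma>1$, and $n/\log s\prec\bar s\prec n$. Then $\kappa=\gamma$ and $\rho=\infty$.

**Theorem 4** [Loss to Pure Noise] *There is an absolute constant $C$ such that, for every sufficiently small $\sigma_*$, some $\beta_1\in[3/4,5/4]$ depending only on $\sigma_*$ has the following properties.*

*(i) If $\gamma>\Lambda/\log6+C$, the inclusion probability of $x_1$ tends to one in probability in every subset consisting of $x_1$ and pure noise.*

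*(ii) If $\gamma<1+(\Lambda-2)/\log6$, there are $s^2-2$ pure noise predictors, bounded by 1 and pairwise uncorrelated, for which the following holds. Split all $P_n=s^2$ predictors at random into $s$ equal subsets. Then, whp:*

- *The inclusion probability of $x_1$ is at most $s^{-\gamma+o(1)}$. At least $s^{c}$ noise predictors in its subset outrank it, for some $c>0$.*
- *Sure independence screening (SIS; Fan and Lv, 2008) ranks $x_1$ and $x_2$ above all noise predictors.*
- *The unsplit posterior, with $\lambda=P_n^{-\gamma}$ and the same $\bar s$, includes both true predictors with probability $1-o(1)$.*

The critical penalty for pure noise is therefore $\Lambda/\log6+O(1)$. It differs from the threshold over all identifiable designs, which is at least $\Lambda/\log3$ by Proposition 1.

## Discussion

- Splitting raises the required penalty from 1 to $\kappa^*$. The restriction $\bar s\log s\prec n$ on each subset removes the danger. Nothing here contradicts the theorem for fixed subsets.
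- Joint information can make screening worse than SIS, even when all predictors are uncorrelated.
- The false predictors in Theorem 2 are strongly collinear with one another. Theorem 4 avoids this in the population, but needs a specially chosen coefficient and $\theta>2/3$.
- The boundary $\kappa=\kappa^*$ and the exact pure noise threshold for general laws remain open.

## Appendix: Proofs

### Preliminaries

Let $W$ be a centered variable bounded by $M$, plus independent $N(0,\sigma_*^2)$ noise. Both $\tilde\varepsilon$ and $y$ have this form. Then $W$ is sub-Gaussian with variance proxy $v=M^2+\sigma_*^2$, and
$$D_W(R)\ge\max\{EW^2-2vR,\ \sigma_*^2e^{-2R}\}.\tag{4}$$
The first bound follows from the Donsker–Varadhan inequality, which gives $E[E(W\mid U)^2]\le2vI(W;U)$. The second is Shannon's lower bound, since $W$ has at least the differential entropy of $\varepsilon$. As $D_W$ is convex, (4) makes it continuous on $[0,\infty)$.

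We use two facts from source coding (Gallager, 1968, Chapter 9). Let $\mathbf W$ consist of $N$ independent copies of $W$.

- **Converse.** Every fixed $\mathcal C\subset\mathbb R^N$ with $|\mathcal C|\le e^{NR}$ satisfies $E\min_{c\in\mathcal C}\|\mathbf W-c\|^2\ge ND_W(R)$.
- **Random coding.** Let $U$ be bounded, $I(W;U)<R$ and $\eta>0$. Independently draw at least $e^{NR}$ vectors with i.i.d. entries distributed as $U$. Whp as $N\to\infty$, one is within squared distance $N\{E(W-U)^2+\eta\}$ of $\mathbf W$.

Uniformly for $k$ up to any bound that is $o(n)$,
$$\max\Big\{\sum_{i\le k}\binom si,\ \frac{s^k}{k!}\Big\}\le(es/k)^k\le e^{kL+o(n)}.\tag{5}$$
Writing $\mathrm{RSS}_\xi=\|(I-\Pi_\xi)y\|^2$, we also have
$$\mathrm{RSS}_\xi\le S_\xi\le\mathrm{RSS}_\xi+2b_0+\|y\|^2/n,\qquad w(\xi_0)=e^{o_p(n)}.\tag{6}$$

**Lemma 1.** *Fix $R\ge0$ and $\eta>0$. Let $\mathbf W$ consist of $n$ copies of $W$. Let $V_1,\dots,V_N$ be subspaces, not necessarily distinct, that are jointly independent of $\mathbf W$. Suppose their dimensions are uniformly $o(n)$ and $\log N\le nR+o(n)$. Put $\Delta_i=\mathrm{dist}(\mathbf W,V_i)^2/n$. Then, whp,*
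$$\text{(a)}\ \ \min_i\Delta_i\ge D_W(R)-\eta,$$
$$\text{(b)}\ \ \sum_i(\Delta_i/\sigma_0^2)^{-\nu}\le\exp\Big(n\max_{0\le r\le R}\{G_W(r)+R-r\}+n\eta\Big).$$

*Proof.* (a) Condition on the subspaces. Whp $\|\mathbf W\|^2\le Cn$. Cover the ball of radius $\sqrt{Cn}$ in each $V_i$ by a net of mesh $\sqrt{\eta n/2}$. The union $\mathcal C$ has at most $e^{nR+o(n)}$ points, and Pythagoras' theorem gives
$$\min_{c\in\mathcal C}\|\mathbf W-c\|^2\le n\min_i\Delta_i+\eta n/2.$$

Clip all coordinates of $\mathbf W$ and of the points of $\mathcal C$ to $[-\log n,\log n]$. Let $F$ be the resulting minimum squared distance, which is no larger than before. Apply the converse to the clipped net. Since $W$ is sub-Gaussian, this gives $EF\ge nD_W(R)-o(n)$. Changing one coordinate changes $F$ by at most $4\log^2n$, so $F-EF=o_p(n)$. This proves (a).

(b) Fix $r\le R$ and $\eta'>0$, and sample $\lceil e^{nr}\rceil$ indices uniformly. If a fraction at least $e^{-nr}$ of all indices satisfy $\Delta_i<D_W(r)-\eta'$, the sample contains one with probability at least $1-e^{-1}$. Applying (a) to the sample shows that, whp, fewer than $Ne^{-nr}$ indices have this property.

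Use this on a finite grid $0=r_0<\dots<r_J=R$. Indices with $D_W(r_{j+1})-\eta'\le\Delta_i<D_W(r_j)-\eta'$ contribute at most
$$N\exp\big(n\{G_W(r_{j+1})-r_j+O(\eta')\}\big).$$
Those with $\Delta_i\ge D_W(0)-\eta'$ contribute at most $N\exp(n\{G_W(0)+O(\eta')\})$. By (a), there are no others. Take $\eta'$ and the mesh small. ∎

**Lemma 2.** *Under $(C_1)$ and $(C_2)$ with $\kappa>1$, there is $R_1$ such that $\sum_{|\xi|>R_1n/L}w(\xi)\le e^{-n}$ whp.*

*Proof.* We use a fractional power of the likelihood, a device going back to Barron and Cover (1991). Choose $\alpha<1$ with $\alpha\kappa>1$. Given the predictors and $g$, the variable $\mathrm{RSS}_\xi/\sigma_*^2$ is stochastically larger than $\chi^2_{n-\bar s}$. Since $n-\bar s-2\alpha\nu\asymp n$, the formula for negative chi-square moments gives $Ew(\xi)^\alpha\le C^nq^{\alpha|\xi|}$. By (5),
$$E\Big(\sum_{|\xi|>R_1n/L}w(\xi)\Big)^\alpha\le C^ne^{o(n)}\sum_{k>R_1n/L}e^{-(\alpha\kappa-1-o(1))kL}.$$
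Take $R_1$ large and apply Markov's inequality. ∎

### Proof of Proposition 1

Fix $R\in(0,\rho)$. Let $Z\sim N(0,\sigma_0^2/(e^{2R}-1))$ be independent of $\tilde\varepsilon$, and put $U=(1-e^{-2R})(\tilde\varepsilon+Z)$. Then $E(\tilde\varepsilon-U)^2=\sigma_0^2e^{-2R}$ and $R'=I(\tilde\varepsilon;U)\le R$. Hence $\kappa^*\ge R/R'\ge1$.

Equality $R'=R$ requires $\tilde\varepsilon+Z$ to be Gaussian. Dividing characteristic functions shows that a bounded centered $g$ must then vanish. Conversely, if $g=0$, (4) gives $\kappa^*=1$.

Put $R_*=(\sigma_0^2-\sigma_*^2)/(2v)$. For $R\le R_*$, the first bound in (4) gives $G_{\tilde\varepsilon}(R)\le vR/\sigma_*^2$. For $R>R_*$, the second gives $G_{\tilde\varepsilon}(R)\le R+vR_*/\sigma_*^2$. Thus $\kappa^*\le1+v/\sigma_*^2$. For the last claim, take $U=g$. ∎

### Proof of Theorem 1

Fix a small $R_0\in(0,\rho_1)$, with $R_0<\rho$ if $\rho>0$.

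**Large models.** If $\rho=0$, eventually no model exceeds size $R_0n/L$. Otherwise $\kappa>1$, and Lemma 2 removes sizes above $R_1n/L$. Divide the remaining sizes above $R_0n/L$ into finitely many ranges
$$(R-\eta)n/L\le|\xi|\le(R+o(1))n/L,\qquad R_0\le R\le\min(R_1,\rho).$$

We have $S_\xi\ge\|(I-\Pi_{\xi\cup\xi_0})\tilde\varepsilon\|^2$, and $G_{\tilde\varepsilon}(r)+R-r\le\kappa^*R$ for $r\le R$. By (5) and Lemma 1(b), each range has total weight at most
$$\exp\big(n\{-(\kappa-\kappa^*)R_0+(\kappa+1)\eta+o(1)\}\big).$$
For small $\eta$, this is negligible against $w(\xi_0)$.

**Small models missing a true predictor.** By $(C_3)$, every combination $T=x_j+\sum b_ix_i$ appearing there satisfies $P(T^2>\delta/2)\ge\delta/2$.

Consider the sets $\{x:(b^Tx)^2>\delta/2\}$, where $b$ has at most $k=\lfloor R_0n/L\rfloor+d$ nonzero entries. By Sauer's lemma, their shatter coefficient $\mathcal S_n$ is at most
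$$\binom sk\Big(\frac{en}{k+1}\Big)^{2(k+1)}\le e^{nR_0+o(n)}.$$
The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation greater than $u$ by $8\mathcal S_ne^{-nu^2/32}$ (Devroye et al., 1996, Theorem 12.5). Take $u=\delta/4$ and $R_0<\delta^2/512$. Whp, every $\xi\not\supset\xi_0$ with $|\xi|\le R_0n/L$ then satisfies
$$\|f\|^2\ge c_1n,\qquad f=X_{\xi_0}\beta_0-\Pi_\xi y,\qquad c_1=\delta^2\min_j\beta_{0j}^2/8.$$

For small $R_0$, Lemma 1(a) gives $\|\Pi_{\xi\cup\xi_0}\tilde\varepsilon\|^2\le c_1n/16$ uniformly. Hence
$$\mathrm{RSS}_\xi=\|\tilde\varepsilon+f\|^2\ge\|\tilde\varepsilon\|^2+c_1n/2.$$
These models have total weight at most $e^{nR_0+o_p(n)}\{1+c_1/(2\sigma_0^2)\}^{-n/2}$. Since $c_1$ does not depend on $R_0$, this is exponentially small for small $R_0$. ∎

### Proof of Theorem 2

The design contains a masked copy of $z$. Small models cannot remove the mask, but every model that fits an appreciable part of the errors can. The masking adapts threshold secret sharing (Shamir, 1979). We also use the known dilution of inclusion probabilities by duplicates (see Barbieri et al., 2021).

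**Step 1: the design.** Put $\kappa_1=\max(1,\kappa)$, so that $\kappa_1<\kappa^*$. Choose $R,\eta>0$ and $U$ such that
$$R+\eta<\rho,\qquad I(\tilde\varepsilon;U)<R,\qquad G_1:=\frac12\log\frac{\sigma_0^2}{E(\tilde\varepsilon-U)^2}>\kappa_1(R+\eta)+2\eta.\tag{7}$$
By truncating $U$ and adding a small independent uniform variable, we may assume that it is bounded and has a density.

Let $m=\lceil Rn/L\rceil$, $\ell=n/m$ and $h=\lfloor\eta_1n/L\rfloor$. The constant $0<\eta_1<\min(\eta,R)$ is fixed in Step 3.

Choose $u_0,\dots,u_m\in\mathbb R^h$ such that any $h$ are linearly independent and
$$\Big\|\sum_ab_au_a\Big\|\ge\|b\|/2\quad\text{whenever $b$ has at most $c_2h$ nonzero entries}.\tag{8}$$
Since $m/h$ is bounded, independent $N(0,I_h/h)$ vectors have these properties whp for some $c_2>0$ (Baraniuk et al., 2008).

For each observation, draw the following independently of one another and of $(z,g,\varepsilon)$:

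- a cell label $A$, uniform on $\{1,\dots,m\}$;
- a vector $\omega$, uniform on $[-1,1]^h$;
- variables $\zeta_0,\dots,\zeta_n$, uniform on $[-1,1]$;
- copies $U_j$ of $U$.

With $t=t_n>0$ chosen in Step 4, the false predictors are:

1. $n$ identical copies of $z'=z+u_0^T\omega+t\zeta_0$;
2. $\zeta_1,\dots,\zeta_n$;
3. $u_a^T\omega$, carrying label $a$, for $a=1,\dots,h$;
4. $u_a^T\omega+t^2\psi_j$, where $\psi_j=1\{A=a\}U_j$ and $a=a(j)$ is its label.

Type 4 fills the remaining places, with labels spread evenly over $1,\dots,m$.

Rescale the false predictors to be bounded by 1, which does not affect (2). To exclude exact multicollinearity, replace them all by independent uniform variables on an independent event of probability $n^{-2}$. Whp this event occurs in no row, and it changes the expectation in $(C_3)$ by at most $n^{-2}$. We ignore it below.

**Step 2: identifiability.** Add to $z$ a combination of at most $c_2h-1$ false predictors. The result is
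$$T=(1+b_0)z+\Big(\sum_{a=0}^mb_au_a\Big)^T\omega$$
plus a term independent of $(z,\omega)$. By (8), the coefficient vector of $(z,\omega)$ has norm at least $1/4$.

These coordinates are independent, centered and bounded, with variances bounded below. Thus, for every real $x$,
$$E(T+x)^2\ge c,\qquad E(T+x)^4\le C\{E(T+x)^2\}^2.$$
The Paley–Zygmund inequality gives $(C_3)$, with $\rho_1=c_2\eta_1/2$.

**Step 3: the posterior uses at least $h$ labels.** Let $I_a$ be the set of rows in cell $a$, and let $n_a=|I_a|$. Since $\ell\to\infty$, we have $\sum_a|n_a-\ell|=o_p(n)$. Call a model *narrow* if it uses fewer than $h$ labels, and *wide* otherwise.

The span of a narrow model lies in a space generated by the coordinate vectors of fewer than $h$ cells, the columns of $z,\omega,\zeta_0$, and at most $\bar s$ further $\zeta_i$. There are $e^{o(n)}$ such spaces, of dimension at most $\eta_1n/R+o_p(n)$.

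For a projector $\Pi$ of rank $k$, sub-Gaussianity gives $E\exp\{\|\Pi\tilde\varepsilon\|^2/(4v)\}\le2^{k/2}$. Whp, therefore, $\|\Pi\tilde\varepsilon\|^2\le2v\eta_1n/R$ for all these spaces. Choose $\eta_1$ so small that
$$w(\xi)\le q^{|\xi|}e^{\eta n}\quad\text{for all narrow }\xi.\tag{9}$$

Each cell has at least $e^L$ predictors of type 4, and $L/\ell\to R$. By random coding, for every $\eta'>0$, the best $\psi_j$ in a given cell whp approximates the errors there within squared distance $n_a\{E(\tilde\varepsilon-U)^2+\eta'\}$. The minimum squared distance has second moment $O(\ell^2)$, so its expected excess over this bound is $o(\ell)$. Summing over cells gives squared distance at most $nE(\tilde\varepsilon-U)^2+o_p(n)$.

Take $z$, all predictors of type 3, and the best predictor in each cell. Their span contains $z$ and the selected $\psi_j$. A basis $\xi_1$ among them has size $k_1\le(R+\eta)n/L\le\bar s$, and whp
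$$\{S_{\xi_1}/(n\sigma_0^2)\}^{-\nu}\ge e^{n(G_1-\eta)}.$$

Whp, every full-rank model of size below $\bar s$ has at least $s/2$ full-rank extensions by one predictor. Indeed, since $U$ has a density, an unused predictor of type 4 in cell $a$ is almost surely outside the model's span unless that span contains $\mathbb R^{I_a}$. Such cells hold at most $\bar s$ rows in total, so there are $o_p(m)$ of them.

For $k\ge k_1$, the model $\xi_1$ thus has at least $(s/2)^{k-k_1}/(k-k_1)!$ full-rank supersets of size $k$. Comparing with these and using (9), the narrow models of size $k$ have posterior mass at most
$$2^k\frac{s^{k_1}}{k_1!}e^{-n(G_1-2\eta)}.$$
For $k<k_1$, comparison with $\xi_1$ alone gives the bound $(s^k/k!)q^{k-k_1}e^{-n(G_1-2\eta)}$. By (5), both bounds are at most
$$\exp\big(n\{\kappa_1(R+\eta)+2\eta-G_1+o(1)\}\big).$$
By (7), the total mass of narrow models tends to zero, for every choice of $t_n$.

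**Step 4: wide models do not need $z$.** For a wide $\xi$, let $E_\xi$ be the span of its columns of types 3 and 4. Let $F_\xi\supset E_\xi$ be the span of the columns of $\omega$ and the $\psi_j$, $j\in\xi$. This larger space does not depend on $t$.

Whp $z$ has more than $\bar s$ nonzero entries. For each $\xi$, some cell on which $z\ne0$ then has more rows than selected predictors. Almost surely, therefore, $z\notin\mathrm{span}(\psi_j:j\in\xi)$. Since $\omega$ and the $\zeta_i$ have densities, the columns $z,\zeta_0$ and the selected $\zeta_i$ are linearly independent modulo $F_\xi$.

Fix $n$ and let $t\to0$. Any $h$ of the $u_a$ span $\mathbb R^h$, so the column $u_0^T\omega$ lies within $O(t^2)$ of $E_\xi$. Modulo $E_\xi$,
$$z'=z+O(t),\qquad (z'-z)/t=\zeta_0+O(t).$$

Define an ideal span, generated by $E_\xi$, the selected $\zeta_i$, and in addition:

- $z$, if $\xi$ contains exactly one of $z$ and a copy of $z'$;
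- $z$ and $\zeta_0$, if it contains both.

By the linear independence above, the difference between the true and ideal projectors tends to zero with $t$. There are finitely many models. Hence we can choose a deterministic $t_n$ such that, whp, the true and ideal weights of all full-rank wide models agree within a factor 2.

In a wide model containing $z$ but no $z'$, we may replace $z$ by any of the $n$ copies without changing the ideal weight. These replacements are injective, so such models have posterior mass at most $4/n$.

Among full-rank wide models containing a copy of $z'$, selecting $z$ has exactly the ideal effect of selecting $\zeta_0$. The columns $\zeta_0,\dots,\zeta_n$ are exchangeable and independent of everything else in the ideal weights. The expected ideal inclusion probability of $z$ within this class is therefore at most $\bar s/(n+1)\to0$. The true conditional probability is whp at most four times the ideal one. Together with Step 3, this proves the theorem. ∎

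### Proof of Theorem 3

Lemma 2 removes sizes above $R_1n/L$. The spans of models without $z$ are independent of $y$, so Lemma 1(b) applies with $W=y$. Divide their sizes into ranges of width $\eta n/L$, as in Theorem 1. Since $\kappa>1$, each range has total weight at most
$$\exp\Big(n\max_{0\le r\le\min(R_1,\rho)}\{G_y(r)-\kappa r\}+n(\kappa+1)\eta+o(n)\Big).$$
The maximum is negative, because $G_y(0)<0$ and $\kappa>\kappa^\circ$. Take $\eta$ small and use (6). ∎

### Proof of Theorem 4

**Choice of $\beta_1$.** Let $\mathcal A=\{\pm1,\pm2,\pm4\}$, the support of $x_1+3x_2$. With $\phi_\tau$ the $N(0,\tau^2)$ density, put
$$p_{c,\tau}(x)=\frac16\sum_{u\in\mathcal A}\phi_\tau(x-cu),\qquad \Psi(\beta,c,\tau)=E\log p_{c,\tau}(\beta x_1+3x_2+\varepsilon).$$
Write $h_*=\frac12\log(2\pi e\sigma_*^2)$ and $V=E\,\mathrm{dist}(\beta x_1+3x_2+\varepsilon,c\mathcal A)^2$. Then
$$\Psi(1,1,\sigma_*)\ge-h_*-\log6,\qquad \Psi\le-\tfrac12\log(2\pi\tau^2)-\frac V{2\tau^2}\le-\tfrac12\log(2\pi eV).$$

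By symmetry, take $\beta,c\ge0$. On the set where $\Psi\ge\Psi(1,1,\sigma_*)$, we have $V\le36\sigma_*^2$. Each of $\beta$, $|3-\beta|$ and $3+\beta$ is then within $13\sigma_*$ of $\{c,2c,4c\}$.

For small $\sigma_*$, the numbers $\beta$ and $3+\beta$ must match different points. This bounds $\beta$, $c$ and $1/c$. Any limit as $\sigma_*\to0$ satisfies $(3+\beta)/\beta\in\{2,4\}$. The value $\beta=3$ is impossible because $0\notin\mathcal A$, so $\beta=c=1$.

Since $V$ is positive and continuous, the middle bound also confines $\tau$ to a compact subset of $(0,\infty)$. Thus $\Psi$ attains its maximum $\Psi^*\ge-h_*-\log6$ at some $(\beta_1,c^*,\tau^*)$, with $\beta_1\in[3/4,5/4]$. We also assume $\Lambda\ge10$.

**Part (i).** We bound $\kappa^\circ$ in three ranges of $R$.

- For $R\le1/200$, (4) with $v\le25$ gives $G_y(R)\le0$.
- For $R\ge\log6-1/\Lambda$, (4) gives $G_y(R)/R\le1+R^{-1}\log(\sigma_0/\sigma_*)\le\Lambda/\log6+C$.
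- In between, let $I(y;U)\le R$, with $U$ generated from $y$. The signal $\mu=y-\varepsilon$ has six equally likely values at least $1/2$ apart, and its conditional entropy given $U$ is at least $1/\Lambda$. By Fano's inequality, nearest-point decoding errs with probability at least $1/(16\Lambda^2)$. Hence $\{E(y-U)^2\}^{1/2}\ge1/(16\Lambda)-\sigma_*$, and $G_y(R)/R=O(\log\Lambda)$.

Thus $\kappa^\circ\le\Lambda/\log6+C$, and Theorem 3 applies.

**Part (ii): the design.** Put
$$c_0=\Lambda-2\ge8,\qquad \rho_0=\frac{c_0}{\gamma-1}>\log6,\qquad m=\Big\lceil\frac{\rho_0n}{\log s}\Big\rceil,\qquad \ell=\frac nm.$$
The noise predictors are $1\{A=a(j)\}U_j/4$. Here $A$ is uniform on $\{1,\dots,m\}$, the $U_j$ are uniform on $\mathcal A$, and all are independent of one another and of $(x_1,x_2,\varepsilon)$. The labels $a(j)$ are spread evenly.

Work in the subset containing $x_1$, which whp omits $x_2$. Define $I_a$ and $n_a$ as before, and let $N_a$ count its predictors with label $a$. By Chernoff bounds, whp the following hold for all $a$:

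- $n_a=(1+o(1))\ell$ and $s/(2m)\le N_a\le s$, so that $N_aq=e^{-(c_0+o(1))\ell}$.
- Every pattern in $\mathcal A^{n_a}$ occurs between $\frac12N_a6^{-n_a}$ and $2N_a6^{-n_a}$ times. These counts exceed $s^c$ for some $c>0$, since $\rho_0>\log6$.

By Lemma 2 and (6), models larger than $R_1n/L$ have mass at most $e^{-n/2}$, which is negligible against $q$. For the rest, Lemma 1(a) bounds $\mathrm{RSS}_\xi/n$ away from zero. By (6), up to a common factor and bounded ratios, $w(\xi)$ equals $q^{|\xi|}$ times the maximized Gaussian likelihood. We use these weights below.

Let $Z_0$ and $Z_1$ be their totals over models without and with $x_1$. Put $Q_a=N_aq\,e^{n_a\Psi^*}$.

**Lower bound on $Z_0$.** Select one predictor per cell and evaluate the likelihood at $(c^*,\tau^*)$. Summing over patterns gives
$$Z_0\ge\prod_a\frac{N_aq}2\prod_{i=1}^np_{c^*,\tau^*}(y_i)=2^{-m}e^{O_p(\sqrt n)}\prod_aQ_a.\tag{10}$$

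**Upper bound on $Z_1$.** Give each cell its own variance and its own coefficient of $x_1$. This can only increase the likelihood, so
$$Z_1\le q\prod_a\sum_{k\le R_1n/L}T_{a,k}.$$
Here $T_{a,k}$ is $q^k$ times the sum of the maximized likelihoods in cell $a$, over all choices of $k$ noise predictors. Note that $R_1n/L\prec\ell$.

*Case $k=0$.* The residual variance tends to $6+\sigma_*^2>1$, uniformly over cells. Hence
$$T_{a,0}/Q_a\le\exp\{\ell(c_0+\log6-\Lambda+o(1))\}\le e^{-\ell/10}.$$

*Case $k\ge2$.* Projecting out $x_1$, $x_2$ and any $k\ge1$ fixed patterns leaves a residual sum of squares $\sigma_*^2\chi_f^2$, with $f\ge0.95n_a$. We have $P(\chi_f^2\le fe^{-4k-1})\le e^{-2kf}$, and there are $6^{kn_a}$ tuples of patterns. Since $\log6<1.9$, whp
$$\mathrm{RSS}_a\ge n_a\sigma_*^2e^{-4k-2}\tag{11}$$
for all cells and all such tuples. Therefore, for $k\ge2$,
$$T_{a,k}/Q_a\le\exp\big(\ell\{-(k-1)c_0+2k+1+\log6+k\,o(1)\}\big)\le e^{-k\ell/2}.$$

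*Case $k=1$.* Whp $\max_i|y_i|\le\log n$. Since $x_1$ and the patterns are integer vectors, least squares coefficients can be chosen bounded by a power of $n$. By (11), the fitted $\tau$ lies in $[\sigma_*e^{-3},\log n]$. A deterministic grid of polynomial size thus attains every maximized likelihood within a factor 2. Summing over patterns,
$$T_{a,1}\le4N_aq\sum_{(b,c,\tau)\in\mathrm{grid}}\ \prod_{i\in I_a}p_{c,\tau}(y_i-bx_{1i}).$$

Fix a grid point, and put $M_\tau=\log\phi_\tau(0)$ and $Y=M_\tau-\log p_{c,\tau}(y-bx_1)\ge0$. The variable $Y$ differs from $\mathrm{dist}(y-bx_1,c\mathcal A)^2/(2\tau^2)$ by at most $\log6$. The pair $(x_1,x_2)$ has six equally likely values, and $\sigma_*/\tau\le e^3$. Hence $EY^2\le C(1+EY)^2$ uniformly over the grid.

For nonnegative variables, the sample mean satisfies
$$P(\bar Y\le EY-u)\le\exp\{-n_au^2/(2EY^2)\}.$$
Take $u=\epsilon_n(1+EY)$ with $\epsilon_n=\ell^{-1/2}\log n$, and use a union bound over cells and grid points. The choice of $\beta_1$ ensures $EY\ge M_\tau-\Psi^*$. Thus, whp,
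$$M_\tau-\bar Y\le\Psi^*+\epsilon_n(M_\tau-\Psi^*+1)\le\Psi^*+C\epsilon_n.$$
It follows that $T_{a,1}\le Q_a\exp(C\sqrt\ell\log n)$.

**Conclusion.** Combining the three cases with (10),
$$Z_1/Z_0\le q\exp(Cm\sqrt\ell\log n)=s^{-\gamma+o(1)},$$
because $m\sqrt\ell\asymp n^{1-\theta/2}$ and $\theta>2/3$.

The bound for $k=0$ also shows that models without noise predictors have vanishing mass. Some noise predictor therefore has inclusion probability at least $1/(2s)$. So does each of the at least $s^c$ predictors sharing its sample pattern. Since $\gamma>1$, all of them outrank $x_1$.

The absolute sample correlation of any noise predictor with $y$ is at most $\max_a\|y_{I_a}\|/\|y\|=o_p(1)$. Those of $x_1$ and $x_2$ have positive limits, which proves the claim about SIS.

Finally, the unsplit model has $g=0$, so $\kappa^*=1<\gamma$. It satisfies $(C_3)$ because each true predictor is nondegenerate and independent of all other predictors. Theorem 1 with $d=2$ completes the proof. ∎
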